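# A Fourth-Root Law for Dynamic Regret in Model-based Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study centralized equilibrium learning in general-sum Markov games with unknown transitions. The H-MARL algorithm of Sessa, Kamgarpour and Krause (2022) has dynamic regret of order $\sqrt{\mathcal WT}$ after $T$ rounds, where $\mathcal W$ bounds the sum of the squared confidence widths of its statistical model. We determine how far this guarantee can be improved when each agent has a bounded number of policies. Up to logarithmic factors, the optimal regret is

$$\min\{\mathcal W^{1/4}\sqrt T,\;T^{2/3}\}.$$

The lower bound holds for every centralized learner, with horizon two, known rewards and two policies per agent. We attain it with a new algorithm that uses the model to correct the proposals of model-free learners. In particular, the entire prefactor in H-MARL's guarantee can be replaced by its square root, and by no smaller power.

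## 1 Introduction

Model-based methods for Multi-Agent Reinforcement Learning (MA-RL) estimate the environment and compute equilibria from the estimate. They can keep the agents close to equilibrium while learning is still under way. This is measured by the *dynamic regret*, which adds up an agent's incentive to deviate over all rounds.

The difficulty is that the model must describe the effect of every joint action. Sessa et al. (2022) bound the dynamic regret by $\bar LH^{1.5}\sqrt{T\mathcal I_T}$, where $H$ is the horizon and $\mathcal I_T$ is the accumulated predictive uncertainty. With $N$ agents, the constant $\bar L$ contains a factor $N^{H/2}$, and $\mathcal I_T$ can be exponential in $N$.

It is not clear that this price must be paid when each agent has few policies. A single agent could then ignore the model and run a bandit algorithm. Many agents could do the same if only their time-averaged play had to be near equilibrium.

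In this work, we show that under dynamic regret the model must be paid for, but only through the fourth root of its complexity.

### 1.1 Related Work

Optimistic methods have been analyzed for continuous control (Curi et al., 2020; Kakade et al., 2020; Sukhija et al., 2025) and for tabular games (Liu et al., 2021). Their bounds grow at least as the square root of a model complexity. This is necessary for one agent with a rich action set (Ma and Scarlett, 2026), but such lower bounds need many actions.

A second line of work learns equilibria with sample complexity governed by the individual agents' problems (Song et al., 2021; Wang et al., 2023; Foster et al., 2023). These guarantees concern the final output, as do the query lower bounds of Hart and Nisan (2018). They do not determine the cost of the distributions played along the way.

Closest to our lower bound is the work of Fiegel et al. (2026), who show that uncoupled learners in zero-sum games cannot beat an expected last-iterate gap of $t^{-1/3}$. That obstruction disappears when the opponent's actions are observed (Hait et al., 2026). Our learner observes and controls all agents.

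We use several known ideas. The lower bound adapts the sequentially hidden directions of Nemirovski (1994), and penalizes wrong guesses in the spirit of the wall function of Bubeck et al. (2019). Its soft thresholds follow the sparse vector technique (Dwork and Roth, 2014). The algorithm uses the forecaster of Audibert and Bubeck (2010) with the estimator of Neu (2015). Negative regret terms for unlikely actions were exploited by Agarwal et al. (2017), and playing a running average appears in Cutkosky (2019).

### 1.2 Our contributions

We construct games in which every learner has dynamic regret $\tilde\Omega(\min\{\mathcal W^{1/4}\sqrt T,T^{2/3}\})$. We then give an algorithm, A-MARL (Anchored MA-RL), that attains this rate up to logarithms and a factor $\sqrt A$, where $A$ is the number of policies per agent. It accepts any calibrated model, including that of H-MARL. To our knowledge, both bounds are new.

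## 2 Problem Setup

An $N$-agent Markov game starts in a state $s_0$, lasts $H$ steps, and evolves as $s_{h+1}=f(s_h,\mathbf a_h)+w_h$. The rewards and the law of the i.i.d. zero-mean sub-Gaussian noise are known, while $f$ is unknown. Agent $i$ has a set $\Pi^i$ of at most $A$ policies. Its total reward in an episode lies in $[0,1]$ and has mean $V^i(\boldsymbol\pi)$.

In round $t$, the learner chooses a distribution $P_t$ over joint policies from the past data. It draws $\boldsymbol\pi_t\sim P_t$ and observes all $H$ transitions.

**Def. 1 (Dynamic regret).** For $b\in\Pi^i$, let

$$g^i(b,P)=\mathbb E_{\boldsymbol\pi\sim P}\big[V^i(b,\pi^{-i})-V^i(\boldsymbol\pi)\big],\qquad \mathrm{gap}^i(P)=\max_b g^i(b,P).$$

The dynamic regret of agent $i$ is $R^i(T)=\sum_{t\le T}\mathrm{gap}^i(P_t)$.

A distribution is a coarse correlated equilibrium (CCE) exactly when all its gaps are nonpositive.

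**Def. 2 (Model complexity).** A *value model* computes intervals $[\mathrm{LCB}^i_t(\boldsymbol\pi),\mathrm{UCB}^i_t(\boldsymbol\pi)]\subseteq[0,1]$ from the data preceding round $t$. Let $W_t(\boldsymbol\pi)$ be their largest length over $i$. The model has *complexity $\mathcal W$ at level $\delta$* if, for every learner, with probability at least $1-\delta$ all intervals contain the true values and

$$\sum_{t\le T}W_t(\boldsymbol\pi_t)^2\le\mathcal W .$$

**The model of H-MARL.** Sessa et al. (2022) assume a calibrated transition model, meaning that $|f-\mu_t|\le\beta_t\sigma_t$ coordinate-wise with probability $1-\delta$. They also assume that $f$, the rewards, the policies and $\sigma_t$ are Lipschitz, with constants $L_f,L_r,L_\pi,L_\sigma$. Their $\mathcal I_T$ is the largest possible sum of $\|\sigma_{t-1}(s,\mathbf a)\|_2^2$ over the points of $T$ episodes.

Their Lemma 2, with its counterpart for lower confidence bounds, gives

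$$W_t(\boldsymbol\pi)\le2\bar LH\,\mathbb E\sum_h\|\sigma_{t-1}(s_h,\mathbf a_h)\|_2,\qquad \bar L=2\bar\beta L_rL_0\big(1+(L_f+2\bar\beta L_\sigma)L_0\big)^{H-1}.$$

Here $\bar\beta=\max_t\beta_t$ and $L_0=\sqrt{1+NL_\pi^2}$, where we restore a square omitted in their text. By Cauchy–Schwarz and Fact 1 in Appendix B, their model has complexity

$$\mathcal W=O\big(\bar L^2H^3\mathcal I_T\log(e/\delta)\big) \tag{1}$$

at level $2\delta$.

## 3 The Password Game

The hard game hides $K$ passwords. The agents receive a weak signal about a password only when they jointly spell out all earlier ones. Averaging over solved levels reduces the gap by a factor of up to $\sqrt K$. No such averaging is available for the signal, because only one unsolved level can be reached at a time.

### 3.1 Defining the agents' values

Fix $T\ge2$ and an integer $1\le K\le T^{2/3}$. Set

$$B=\lceil4\log_2(2K\sqrt T)\rceil,\qquad \gamma=\frac1{6\sqrt K},\qquad \eta=\frac{\gamma}{2\log(2K)},$$

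$$m=\Big\lceil\frac{576B}{\gamma\eta}\Big\rceil,\qquad M=1+\frac{\gamma T}{K},\qquad \Delta=\frac1{4\sqrt M}.$$

There are $B$ teams of $m$ agents. Agent $i$ of team $j$ has two constant policies $a^{ij}\in\{\pm1\}$. By Lemma 1, we can fix public signs $\xi_{ik}$ such that

$$\frac1m\sum_{i\le m}\Big|\sum_{k\le K}\xi_{ik}c_k\Big|\ge\frac{\|c\|_2}{3}\qquad\text{for all }c\in\mathbb R^K. \tag{2}$$

The unknown passwords are $z_1,\dots,z_K\in\{\pm1\}^B$. Define the *votes* and *margins*

$$x_{kj}=\frac1m\sum_i\xi_{ik}a^{ij},\qquad d_k=\min_j z_{kj}x_{kj}.$$

Password $k$ is *spelled* when $d_k>0$. The *level* $J$ is the index of the first password that is not spelled, or $K+1$ if there is none. We soften the level using

$$\rho_k=\min\{1,e^{-d_k/\eta}\},\qquad y_k=\prod_{l<k}(1-\rho_l),\qquad q_k=y_k\rho_k .$$

Then $y_k>0$ exactly when $k\le J$. Also $\sum_kq_k\le1$, with equality if $J\le K$.

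Write $\operatorname{clip}$ for projection onto $[-1,1]$, and put

$$u_{kj}=z_{kj}-\operatorname{clip}(x_{kj}/\gamma),\qquad v^{ij}=\sum_{k\le K}q_k\xi_{ik}u_{kj}.$$

The agents' values will be

$$V^{ij}(\mathbf a)=\frac12+\frac\Delta6\,a^{ij}v^{ij}(\mathbf a). \tag{3}$$

### 3.2 Realizing the values with known rewards

Take $H=2$ and distinct codewords $e_1,\dots,e_{K+1}\in\{\pm1\}^{\lceil\log_2(K+1)\rceil}$. Set $z_{K+1}=0$, and read terms containing $\xi_{i,K+1}$ as zero.

A state is a pair $s=(s',s'')$ of total dimension $p=O(\log T)$, and $s_0=((2,\dots,2),0)$. The transition function is

$$f(s,\mathbf a)=\big(\sqrt{y_J}\,e_J,\ \arcsin(\Delta\sqrt{y_J}\,z_J)\big),$$

with $\arcsin$ applied coordinate-wise. The noise is zero on $s'$ and standard Gaussian on $s''\in\mathbb R^B$. The learner thus sees the level exactly, and the password of that level through noise.

Let hats denote quantities computed with each $z_{kj}$ replaced by $\operatorname{sign}(x_{kj})$. These are known functions of $\mathbf a$. Rewards are zero at $s_0$. At a state $(\sqrt{\hat y_k}\,e_k,s'')$ they are

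$$r^{ij}=\frac12+\frac{a^{ij}}6\Big[\sqrt{\mathrm e\,\hat y_k}\,\xi_{ik}\sin s''_j+\Delta\sum_{l<k}\hat q_l\xi_{il}\hat u_{lj}-\Delta\hat y_k\xi_{ik}\operatorname{clip}(x_{kj}/\gamma)\Big]. \tag{4}$$

The bracket has absolute value below $3$, so $r^{ij}\in[0,1]$. For $k=J$ the hats can be dropped, since all earlier passwords are spelled. The identity $\mathbb E\sin(\theta+w)=\mathrm e^{-1/2}\sin\theta$ then gives (3).

### 3.3 Theoretical guarantees

**Theorem 1 (Lower bound).** *Let $T\ge2$, $1\le K\le T^{2/3}$ and $\delta\in(0,1)$. The password games have $N=O(K\log^3T)$ agents, and they share a value model of complexity $\mathcal W=O(K\log(T/\delta))$ at level $\delta$. For every learner, one of these games satisfies*

$$\frac1N\sum_{i,j}\mathbb E\,R^{ij}(T)\ \ge\ \frac{c\,K^{1/4}\sqrt T}{\log T},$$

*where $c>0$ is an absolute constant.*

*For $K=\lfloor T^{2/3}\rfloor$, the games also satisfy both assumptions of Sessa et al. (2022), with $\bar L=O(\sqrt{\log T})$ and $\mathcal I_T=O(T^{2/3}\log^2(T/\delta))$.*

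The proof is in Appendix A. To see where the rate comes from, note that one password takes about $\Delta^{-2}$ informative samples, each costing about $\Delta$. Solving all levels therefore costs $K/\Delta$. Leaving the game unsolved costs $T\Delta/\sqrt K$. Our choice of $\Delta$ balances the two at $K^{1/4}\sqrt T$.

The last part of the theorem rules out every guarantee $\tilde O((\bar L^2H^3\mathcal I_T)^\alpha\sqrt T)$ with $\alpha<1/4$. The theorem also gives a multi-agent price of $\tilde\Omega(N^{1/4})$ in front of $\sqrt T$, although each agent faces only a binary choice.

## 4 The A-MARL Algorithm

We now show that Theorem 1 is tight. Set

$$\iota=\log\frac{4NA}{\delta},\qquad \Gamma=\min\{(\mathcal W+\iota)^{1/4}\sqrt T,\,T^{2/3}\},\qquad n_0=\Big\lceil\frac{T^2}{\Gamma^2}\Big\rceil,\qquad \varepsilon=\sqrt{\frac{\iota}{An_0}}.$$

### 4.1 Proposing policies without the model

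Agent $i$ keeps loss estimates $\hat L^i(b)$, initially zero. It draws a *proposal* from

$$\lambda^i(b)=\frac{n_0}{(\nu^i+\hat L^i(b))^2},$$

where $\nu^i>-\min_b\hat L^i(b)$ is chosen so that the probabilities sum to one.

### 4.2 Correcting proposals with the model

Consider an auxiliary finite game with one player for each pair $(i,b)$. This player either *keeps* the proposal $b$ or *switches* to some $b'\in\Pi^i$. Together with independent proposals, a mixed profile induces a product distribution $Q$ over joint policies.

Keeping pays $\mathbb E_{Q^{-i}}\mathrm{UCB}^i_t(b,\pi^{-i})$, and switching pays $\mathbb E_{Q^{-i}}\mathrm{LCB}^i_t(b',\pi^{-i})$. Let $Q_t$ be induced by a Nash equilibrium of this game, and put $\omega_t^2=\mathbb E_{Q_t}W_t(\boldsymbol\pi)^2$.

A proposal is changed only when the model certifies that the change does no harm. The gap of $Q_t$ can still be large for a rarely proposed policy. But a policy is rarely proposed only if it did badly in the past, so mixing in past play cancels that gap.

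**Algorithm 1 (A-MARL).** Let $n$ count the *probes* so far, and let $\bar Q$ be the average of their distributions. In each round $t$:

1. If $n=n_0$, play $P_t=\bar Q$.
2. Otherwise, compute $Q_t$ and play
$$P_t=(1-\alpha_t)\bar Q+\alpha_tQ_t,\qquad \alpha_t=\frac{\sqrt{n_0}}{\sqrt{n_0}+2n\omega_t}.$$
3. If the draw came from the component $Q_t$, the round is a probe. Each agent $i$, with proposal $b$ and total reward $Y^i$, adds $(1-Y^i)/(\lambda^i(b)+\varepsilon)$ to $\hat L^i(b)$.
4. Update the value model.

### 4.3 Theoretical guarantees

**Theorem 2 (Dynamic regret bound).** *Given a value model of complexity $\mathcal W$ at level $\delta$, A-MARL ensures with probability at least $1-2\delta$ that*

$$\max_iR^i(T)\le\sum_{t\le T}\max_i\mathrm{gap}^i(P_t)\le136\sqrt{A\iota}\,\min\{(\mathcal W+\iota)^{1/4}\sqrt T,\,T^{2/3}\}.$$

The proof is in Appendix B. Take $\delta=1/T$, a constant $A\ge2$, and games with polynomially many agents. Theorems 1 and 2 then give the minimax regret $\tilde\Theta(\min\{\mathcal W^{1/4}\sqrt T,T^{2/3}\})$ for every $\mathcal W\ge C\log T$, where $C$ is an absolute constant.

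With the model of H-MARL, Eq. (1) yields

$$R^i(T)=\tilde O\Big(\big(1+\bar LH^{1.5}\sqrt{\mathcal I_T}\big)^{1/2}\sqrt{AT}\Big).$$

Thus $\sqrt{\mathcal I_T}$ becomes $\mathcal I_T^{1/4}$, and $N^{H/2}$ becomes $N^{H/4}$.

Playing an arbitrary optimistic CCE does not achieve this. Consider an identical-interest game with two policies per agent and known value $1/2$, except at $d\le T$ nonadjacent profiles. Their unknown value is $\frac12-\frac12\sqrt{d/T}$. Use empirical intervals of radius $2\sqrt{\log(2T/\delta)/n}$ after $n$ visits, so that $\mathcal W=\tilde O(d)$. With high probability, the least visited exceptional profile always has an upper bound above $1/2$. The maximizer of the upper bound is then exceptional, and it is an optimistic CCE. Playing it in each round gives regret $\frac12\sqrt{dT}$.

## 5 Conclusions

We have determined, up to logarithms, the optimal dynamic regret as a function of model complexity and the number of rounds, for agents with a bounded number of policies. The exponent of the complexity is $1/4$, until the model-free rate $T^{2/3}$ takes over.

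Some questions remain. We have not determined the joint dependence on $A$ and $\mathcal W$, and our improvement over H-MARL requires $A\ll\sqrt{\mathcal W}$. The lower bound covers the whole range of $\mathcal W$, but matches the coarser quantity in Eq. (1) only at $\mathcal I_T\approx T^{2/3}$. It uses a general calibrated model, so particular Gaussian process kernels may allow better rates. Finally, A-MARL needs a bound on $\mathcal W$ and a Nash equilibrium subroutine, and we make no claim of computational efficiency.

## A Proof of Theorem 1

We first show that informative play is costly, and then that each password requires much of it. Afterwards, we construct the statistical model.

### A.1 Bounding the gaps from below

**Lemma 1.** *There exist signs satisfying (2).*

*Proof.* This is a standard random embedding argument. Choose the signs independently and uniformly. For a unit vector $c$, the variable $X=|\sum_k\xi_{ik}c_k|$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $\mathbb EX\ge1/\sqrt3$.

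Since $\mathbb Ee^{-\theta X}\le e^{-\theta\mathbb EX+\theta^2/2}$ for $\theta\ge0$, the average of $m$ copies is below $0.47$ with probability at most $e^{-m/200}$.

Take a net of the unit sphere with mesh $0.1/\sqrt K$ and size at most $(30\sqrt K)^K<e^{m/200}$. Some choice of signs succeeds on the whole net. Passing to a nearest net point changes the average by at most $0.1$. ∎

**Lemma 2.** *For all passwords, every distribution $P$ and every $k\le K$,*

$$\frac1N\sum_{i,j}\mathrm{gap}^{ij}(P)\ge\frac{\Delta}{6B}\,\mathbb E_P\Big[\frac\gamma8\mathbf 1\{J\le K\}+\frac{y_k}6\mathbf 1\{d_k\le0\}-\frac\gamma{32}\Big].$$

*Proof.* We first bound the effect of changing one agent's action, and mark the changed quantities with primes. Each margin moves by at most $2/m$, so

$$|\rho_l-\rho_l'|\le(e^{2/(m\eta)}-1)\rho_l\le\frac{4\rho_l}{m\eta}.$$

Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$. Then $q_l$ is the probability that $l$ is the first index with $U_l\le\rho_l$. Using the same variables for $q'$ gives

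$$\sum_l|q_l-q_l'|\le2\sum_ly_l|\rho_l-\rho_l'|\le\frac8{m\eta}.$$

We have $|u_{lj}|\le2$ and $|u_{lj}-u'_{lj}|\le2/(m\gamma)$. Hence each $v^{ij}$ moves by at most $18/(m\eta)\le\gamma/(32B)$.

Deviating to the sign of $\mathbb E_Pv^{ij}$ in (3) therefore shows that

$$\frac6\Delta\mathrm{gap}^{ij}(P)\ge|\mathbb E_Pv^{ij}|-\mathbb E_P[a^{ij}v^{ij}]-\frac\gamma{32B}.$$

Put $c_{lj}=(\gamma+\frac16\mathbf 1\{l=k\})z_{lj}$. For each $j$, this vector has norm at most $\gamma\sqrt K+1/6=1/3$. Averaging over team $j$, and using (2) and Cauchy–Schwarz, we get

$$\frac6{\Delta m}\sum_i\mathrm{gap}^{ij}(P)\ge\mathbb E_P\sum_lq_lu_{lj}(c_{lj}-x_{lj})-\frac\gamma{32B}. \tag{5}$$

With $\zeta=z_{lj}x_{lj}/\gamma$,

$$u_{lj}(\gamma z_{lj}-x_{lj})=\gamma(1-\operatorname{clip}\zeta)(1-\zeta),\qquad u_{lj}z_{lj}=1-\operatorname{clip}\zeta .$$

Both expressions are nonnegative. The first is at least $\gamma/4$ when $\zeta\le1/2$, and the second is at least $1$ when $\zeta\le0$. Consequently,

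$$\sum_{j,l}q_lu_{lj}(c_{lj}-x_{lj})\ge\frac\gamma4\sum_{l:\,d_l\le\gamma/2}q_l+\frac{y_k}6\mathbf 1\{d_k\le0\}.$$

If $d_l>\gamma/2$, then $q_l\le1/(2K)$. So the sum on the right is at least $1/2$ whenever $J\le K$. Averaging (5) over $j$ completes the proof. ∎

### A.2 Bounding the speed of discovery

Draw the passwords independently and uniformly, and fix a learner. Let $\tau_k$ be the first round in which password $k$ is spelled, and put $S_k(t)=\sum_{t'<t}y_k(\mathbf a_{t'})$.

**Lemma 3.** *The event $F_k=\{\tau_k\le T,\ S_k(\tau_k)<M\}$ has probability at most $1/(2K)$.*

*Proof.* Define a reference law $\mathbb P_0$ by making two changes to the transitions. Replace $J$ by $\min\{J,k\}$, and give $s''$ mean zero whenever this minimum is $k$. These transitions do not depend on $z_k$, so under $\mathbb P_0$ the actions are independent of $z_k$. Hence $\mathbb P_0(F_k)\le T2^{-B}$.

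Before round $\tau_k$, the true and reference transitions differ only by the shift $\arcsin(\Delta\sqrt{y_k}\,z_k)$ in the mean of $s''$. Let $b_t\in\mathbb R^{2B}$ stack this shift for the two transitions of round $t$ if $t<\tau_k$ and $S_k(t+1)<M$. Otherwise let $b_t=0$. Given the passwords, $b_t$ is determined before the noise of round $t$ is drawn. Since $\Delta\le1/4$,

$$\sum_t\|b_t\|_2^2\le3B\Delta^2M=\frac{3B}{16}\le\frac{B\log2}{2}.$$

Let $\mathbf w_t$ be the Gaussian noise of round $t$ under $\mathbb P_0$, and put

$$\Lambda=\exp\sum_t\big(b_t^\top\mathbf w_t-\|b_t\|_2^2/2\big).$$

On $F_k$, this is the likelihood ratio of the history up to the choice of $\mathbf a_{\tau_k}$. Thus $\mathbb P(F_k)=\mathbb E_0[\Lambda\mathbf 1_{F_k}]$.

The variable $\Lambda^2\exp(-\sum_t\|b_t\|_2^2)$ is the final value of an exponential martingale, so $\mathbb E_0\Lambda^2\le2^{B/2}$. By Cauchy–Schwarz, $\mathbb P(F_k)\le\sqrt T\,2^{-B/4}\le1/(2K)$. ∎

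### A.3 Constructing the statistical model

**Lemma 4.** *Let $\Theta=2\log(KB/\delta)$. The password games share a value model of complexity $K(\Theta+1)$ at level $\delta$. They also share a calibrated transition model with $\beta_t=1$ and $\mathcal I_T\le pK(\Theta/\Delta^2+2)$. One can take $L_r=1$, $L_\pi=0$ and $L_f,L_\sigma\le\sqrt p$.*

*Proof.* **The model.** In stage $k\le K$, the model holds estimates of $z_1,\dots,z_{k-1}$ and computes $y_k$ from them. Suppose these estimates are correct.

The terms of $v^{ij}$ with index below $k$ are then known, and the others total at most $2y_k$ in absolute value. This gives value intervals of length at most $\Delta y_k$.

If $y_k=0$, then $J<k$ and $f$ is known. Otherwise $J\ge k$, and every coordinate of $f$ is at most $\sqrt{y_k}$ in absolute value. In that case the model predicts zero, with $\sigma=\sqrt{y_k}$ in each coordinate. In stage $K+1$, all widths are zero.

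Stage $k$ ends after a round in which one of the following occurs.

- A level above $k$ is observed. Then $z_k$ is read from the signs of the votes.
- The sum of $y_k$ over the transitions of the stage reaches $\Theta/\Delta^2$. Then $z_{kj}$ is estimated by the sign of $\sum b\,s''_j$ over those transitions, where $b=\arcsin(\Delta\sqrt{y_k})$.

**Calibration.** In the second case $\sum b^2\ge\Theta$. If the earlier estimates are correct, an error in bit $j$ forces

$$\exp\Big(-z_{kj}\sum b\,w_j-\tfrac12\sum b^2\Big)\ge e^{\Theta/2}.$$

By Ville's inequality, this has probability at most $e^{-\Theta/2}$. A union bound over the $KB$ bits gives failure probability at most $\delta$.

**Complexity.** For any data, the sum of $y_k$ within a stage is at most $\Theta/\Delta^2+2$. Since $W_t^2\le\Delta^2y_k$ and $\|\sigma\|_2^2\le py_k$, both bounds follow.

**Lipschitz constants.** The policies are constant. The functions $f$ and $\sigma$ ignore the state and take values in $[-1,1]^p$. Distinct joint actions are at distance at least $2$, so $L_f,L_\sigma\le\sqrt p$.

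For the rewards, fix $\mathbf a$ and $k<k'$. The points $\sqrt{\hat y_k}\,e_k$ and $\sqrt{\hat y_{k'}}\,e_{k'}$ are at distance at least $\sqrt{\hat y_k}$. For equal $s''$, their brackets in (4) differ by at most $2\sqrt{\mathrm e\,\hat y_k}+4\Delta\hat y_k\le5\sqrt{\hat y_k}$. Each bracket is also $\sqrt{\mathrm e}$-Lipschitz in $s''$.

Finally, $s_0$ is at distance at least $1$ from these states, and rewards lie in $[0,1]$. So the rewards are $1$-Lipschitz in $(s,\mathbf a)$ where defined. They extend to all states with the same constant and range. ∎

### A.4 Proof of Theorem 1

Let $\kappa_t=\min\{k:\tau_k\ge t\}$ be the first password not spelled before round $t$. It is determined by the passwords and the past. Given these, $\mathbf a_t$ has law $P_t$. Define

$$Z=\sum_{t\le T}\Big[\frac\gamma8\mathbf 1\{J(\mathbf a_t)\le K\}+\frac{y_{\kappa_t}(\mathbf a_t)}6\mathbf 1\{d_{\kappa_t}(\mathbf a_t)\le0\}\Big]\ge0,$$

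omitting the second term if $\kappa_t$ does not exist. By Lemma 2,

$$\frac1N\sum_{i,j}\mathbb E\,R^{ij}(T)\ge\frac\Delta{6B}\Big(\mathbb EZ-\frac{\gamma T}{32}\Big).$$

By Lemma 3, with probability at least $1/2$ no event $F_k$ occurs. We claim that $Z\ge\gamma T/8$ in that case.

This is immediate if $J(\mathbf a_t)\le K$ in every round. Otherwise, $\tau_k\le T$ and $S_k(\tau_k)\ge M$ for every $k$. A round with $y_k>0$ spells all passwords before $k$, so after the first such round $\kappa_t=k$ until $\tau_k$. Each $k$ therefore contributes at least $(M-1)/6$ to $Z$, for a total of $\gamma T/6$. This proves the claim.

The average regret is thus at least $\Delta\gamma T/(192B)$. Since $K\le T^{2/3}$, we have $M\le2T/K^{3/2}$, and so $\Delta\gamma T\ge K^{1/4}\sqrt T/34$. Moreover, $B=O(\log T)$ and $N=Bm=O(K\log^3T)$. Some fixed choice of passwords attains the average.

The remaining statements follow from Lemma 4, using that $\Delta\ge1/5$ when $K=\lfloor T^{2/3}\rfloor$. ∎

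## B Proof of Theorem 2

If $n_0<A\iota$, then $\sqrt{A\iota}\,\Gamma\ge T$ and there is nothing to prove. We therefore assume $n_0\ge A\iota$, and write $D=\sqrt{An_0\iota}\le n_0$.

**Fact 1.** *If $X_t\in[0,1]$ is an adapted sequence, then with probability at least $1-e^{-\iota}$,*

$$\sum_{t\le T}\mathbb E_{t-1}X_t\le2\sum_{t\le T}X_t+2\iota .$$

*Proof.* By convexity, $\mathbb E_{t-1}e^{-X_t}\le e^{-\mathbb E_{t-1}X_t/2}$. Apply Markov's inequality to the resulting supermartingale. ∎

### B.1 Correction Lemma

**Lemma 5.** *Suppose the intervals of round $t$ contain the true values. Then, for every $i$ and $b\in\Pi^i$:*

1. *Under $Q_t$, the expected total reward of agent $i$, given that it proposed $b$, is at least $\mathbb E_{Q_t^{-i}}V^i(b,\pi^{-i})$.*
2. $g^i(b,Q_t)\le2\omega_t/\sqrt{\lambda^i(b)}$.

*Proof.* Write $L(b)\le V(b)\le U(b)$ for the lower bound, true value and upper bound of $b$, averaged over $Q_t^{-i}$. Let $L^\star=\max_bL(b)$.

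At equilibrium, $b$ is kept only if $U(b)\ge L^\star$. It is switched only if $U(b)\le L^\star$, and only to a maximizer $b'$ of $L$. Such a switch has $V(b')\ge L^\star\ge V(b)$. Since the other agents' policies are independent of the proposal, the first claim follows.

Every policy $b'$ that agent $i$ plays satisfies $U(b')\ge L^\star$. Its value under $Q_t$ is therefore at least $L^\star-\omega_t$.

If $U(b)\le L^\star$, the second claim follows at once. Otherwise $b$ is always kept, so it is played with probability at least $\lambda^i(b)$. Jensen's inequality gives $\lambda^i(b)(U(b)-L(b))^2\le\omega_t^2$. Hence $V(b)\le L^\star+\omega_t/\sqrt{\lambda^i(b)}$, which again proves the claim. ∎

### B.2 Bounding the regret of past probes

**Lemma 6.** *Let $Q^{(s)}$ be the distribution of probe $s$. Outside an event of probability at most $2NAe^{-\iota}$, the following holds whenever all intervals are valid. For every $i$, $b$ and $n\le n_0$,*

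$$\sum_{s\le n}g^i(b,Q^{(s)})\le8D-\sqrt{n_0/\lambda^i(b)},$$

*where $\lambda^i$ is the proposal distribution after $n$ probes.*

*Proof.* Fix an agent and drop its index. Let $X_s=1-Y_s$ be its loss in probe $s$. Given the past, let $\bar X_s$ be the mean of $X_s$, and let $\bar X_s(b)$ be its mean when $b$ is proposed. By the first part of Lemma 5,

$$g(b,Q^{(s)})\le\bar X_s-\bar X_s(b). \tag{6}$$

**Concentration.** Let $I$ indicate that $b$ is proposed. The increment of $\varepsilon\hat L(b)$ is at most $\log(1+\varepsilon X_sI/\lambda(b))$, because $x/(1+x)\le\log(1+x)$. Hence $\exp(\varepsilon\hat L(b)-\varepsilon\sum_s\bar X_s(b))$ is a supermartingale.

Note that $\iota/\varepsilon=D$. Ville's inequality and the maximal Azuma–Hoeffding inequality give, for all $b$ and all $n\le n_0$,

$$\hat L(b)\le\sum_{s\le n}\bar X_s(b)+D\le2n_0,\qquad \sum_{s\le n}\bar X_s\le\sum_{s\le n}X_s+D. \tag{7}$$

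The failure probability is at most $(A+1)e^{-\iota}$ per agent.

**Potential.** Define

$$\Phi=\min_{\nu>-\min_b\hat L(b)}\Big\{\nu+\sum_b\frac{n_0}{\nu+\hat L(b)}\Big\}.$$

The minimizer is the normalizing constant of Section 4.1. Therefore

$$\Phi\ge\nu=\sqrt{n_0/\lambda(b)}-\hat L(b)\qquad\text{for every }b. \tag{8}$$

Initially $\Phi\le2\sqrt{An_0}\le2D$.

Suppose a probe proposes a policy of probability $\lambda$ and adds $\hat X=X_s/(\lambda+\varepsilon)$ to its estimate. Keep $\nu$ fixed and use $\frac1{a+x}\le\frac1a-\frac x{a^2}+\frac{x^2}{a^3}$ for $a>0$ and $x\ge0$. The increase of $\Phi$ is at most

$$-\lambda\hat X+\frac{\lambda^{3/2}\hat X^2}{\sqrt{n_0}}\le-X_s+\varepsilon\hat X+\frac{\sqrt A+\hat X/\sqrt A}{2\sqrt{n_0}}.$$

Here we used $\lambda\hat X=X_s-\varepsilon\hat X\le1$ and $2\sqrt\lambda\le\lambda\sqrt A+1/\sqrt A$.

By (7), the increments $\hat X$ total at most $2An_0$. Summing over probes gives

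$$\Phi\le2D-\sum_{s\le n}X_s+2D+\tfrac12D+D.$$

Combining this with (6), (7) and (8) proves the lemma. ∎

### B.3 Proof of Theorem 2

Set $\alpha_t=\omega_t=0$ once $n=n_0$. Apply Fact 1 to the probe indicators and to $W_t(\boldsymbol\pi_t)^2$. Together with Def. 2 and Lemma 6, all the required events hold with probability at least $1-2\delta$. On their intersection,

$$\sum_t\alpha_t\le2n_0+2\iota\le4n_0,\qquad \sum_t\alpha_t\omega_t^2\le2(\mathcal W+\iota). \tag{9}$$

Consider a round with $n<n_0$. The distribution $P_t$ gives each past probe the weight $2\alpha_t\omega_t/\sqrt{n_0}$. Since $g^i(b,\cdot)$ is linear, Lemmas 5 and 6 imply

$$g^i(b,P_t)\le\frac{2\alpha_t\omega_t}{\sqrt{n_0}}\Big(8D-\sqrt{\frac{n_0}{\lambda^i(b)}}\Big)+\frac{2\alpha_t\omega_t}{\sqrt{\lambda^i(b)}}=16\sqrt{A\iota}\;\alpha_t\omega_t .$$

The terms containing $\lambda^i(b)$ cancel exactly. In a round with $n=n_0$, Lemma 6 gives $g^i(b,P_t)\le8\sqrt{A\iota/n_0}$.

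Using (9), Cauchy–Schwarz and $\omega_t\le1$, we obtain

$$\sum_t\max_i\mathrm{gap}^i(P_t)\le\sqrt{A\iota}\Big(16\min\big\{4n_0,\sqrt{8n_0(\mathcal W+\iota)}\big\}+\frac{8T}{\sqrt{n_0}}\Big).$$

Finally, $T^2/\Gamma^2\le n_0\le2T^2/\Gamma^2$, so the last term in the parentheses is at most $8\Gamma$. If $\Gamma=T^{2/3}$, the first entry of the minimum is at most $8\Gamma$. Otherwise, the second entry is at most $4\Gamma$. In both cases the total is at most $136\sqrt{A\iota}\,\Gamma$. ∎
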